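# Minimax ReLU generators for Gaussian processes and the cost of Gaussian latent variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the size that a ReLU network $G(t,Z)$, fed with the time $t$ and a vector $Z$ of i.i.d. latent variables, needs in order to reproduce a Gaussian process within $\varepsilon$ in the uniform quadratic Wasserstein distance. The processes are $H$-Hölder in mean square, the weights are unrestricted real numbers, and skip connections are allowed. Let $n=\varepsilon^{-1/H}$ and let the depth $L$ be at least a constant times $\log n$. Up to logarithmic factors, the worst-case size is $n+n^2/L$ over all such processes on $[0,1]$, and $\sqrt n+n/L$ over those with stationary increments. The first rate is attained with Gaussian latent variables, the second with one fixed discrete latent law, and no latent law improves either. We then prove that the latent law can change the exponent. For separable fields on the unit square and unrestricted depth, the discrete law attains the optimal size $n$. Every latent law with a finite mean and a density of bounded variation, the Gaussian included, requires $n^{26/25}$, again up to logarithms. A similar gap holds for a single Gaussian process on $[0,1]$.

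**Keywords:** Gaussian process, generative models, neural networks, latent distribution, lower bounds

**MSC:** 60G15, 62M45, 68Q17

## 1 Introduction

A generative model for a stochastic process $X$ consists of a latent random vector $Z$ and a network $G$ such that the path $G(\cdot,Z)$ has nearly the law of $X$. Allouche, Girard and Gobet [1] asked how these two ingredients should be chosen. For fractional Brownian motion (fBm) with Hurst parameter $H$, they built a ReLU network with $n$ Gaussian inputs, depth $\mathcal O(\log n)$ and slightly more than $n$ parameters, whose uniform error is $n^{-H}$ up to a logarithm.

Two general principles accompany their theorem. The first is that time regularity dictates the architecture: depth $\log n$ and size $n\log n$ should be enough for a process of regularity $H$ [1, Section 2.4]. The second is that nothing is lost by taking the latent variables Gaussian [1, Section 1]. This work examines both.

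We determine the minimax size, up to logarithms, for Gaussian processes of regularity $H$ (Theorems 1 and 2). At logarithmic depth, the first principle holds for processes with stationary increments and fails in general, where about $n^2$ parameters are needed. At large depth, about $n$ parameters suffice for every process in the class. With a suitable latent law, about $\sqrt n$ suffice under stationary increments, whatever the spectral measure.

Our main result concerns the second principle (Theorem 3). Gaussian latent variables can be suboptimal by a power of $1/\varepsilon$, even for a Gaussian target. The better latent law is a single discrete distribution, independent of the target, of $H$ and of $\varepsilon$.

For distributions in a fixed dimension, the known results suggest that the latent law matters little. Uniform and Gaussian variables can be converted into each other at polylogarithmic cost [2], and a scalar continuous source can be pushed close to general targets [13, 17]. The quadratic gain offered by very deep networks goes back to bit extraction [4] and to Yarotsky [18]; see [19] for a recent version in which an encoder chooses the latent vector. Our lower bounds in Theorems 1 and 2 follow the usual route through the VC dimension [3, 7].

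That route cannot give Theorem 3, because it treats all latent laws alike. We use instead the geometry of the linear regions in latent space, together with a determinant version of the pinning lemma [12, 14]. The closest result in spirit that we know is the lower bound of Lovett and Viola [9] on sampling codes with Boolean circuits, which relies on noise sensitivity. We are not aware of an earlier polynomial separation between latent laws for the generation of Gaussian processes.

Section 2 states and discusses the results. Section 3 gives the constructions, then the lower bounds valid for all latent laws, and finally the separation.

**Notations:** $\sigma(x)=\max(x,0)$ is the ReLU function and $\psi(x)=\sigma(1-|2x-1|)$ is the Faber–Schauder hat. The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, and $\gamma$ is the standard Gaussian law. Positive constants $c,C$ may change from line to line and depend only on $H$, unless stated otherwise. Throughout, $H\in(0,1)$, $n=\varepsilon^{-1/H}$, and $\varepsilon$ is small enough.

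## 2 Preliminaries and main results

### 2.1 Generators and classes of processes

A ReLU network is a directed acyclic graph. Each hidden neuron applies $\sigma$ to an affine function of its parents, and each output is an affine function of its parents. The *size* is the number of neurons plus the number of connections. The *depth* is the largest number of hidden neurons on a path.

Let $\mu$ be a probability law on $\mathbb R$ and let $X$ be a continuous process on $[0,1]^d$. A network $G$ *generates $X$ to accuracy $\varepsilon$ from $\mu$* if $X$ and a vector $Z\sim\mu^{\otimes N}$ can be defined on one probability space with
$$\mathbb E\Big[\sup_{t\in[0,1]^d}|X(t)-G(t,Z)|^2\Big]\le\varepsilon^2 .$$
The latent dimension $N$ is free. After deleting unused inputs, it is at most the size. We write $S_\mu(X;\varepsilon,L)$ for the smallest size of such a network with depth at most $L$, and $S_\mu(X;\varepsilon)$ when the depth is unrestricted.

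We consider centered continuous Gaussian processes such that
$$X(0)=0,\qquad \mathbb E|X(t)-X(t')|^2\le|t-t'|^{2H},\tag{1}$$
in three classes:

- $\mathcal G_H$ contains all such processes on $[0,1]$.
- $\mathcal S_H\subset\mathcal G_H$ contains the restrictions of Gaussian processes on $\mathbb R$ with stationary increments. Standard fBm is one of them.
- $\mathcal K_H$ contains the fields on $[0,1]^2$ with a separable covariance $K_1(t_1,t_1')K_2(t_2,t_2')$.

### 2.2 Two kinds of latent laws

A law on $\mathbb R$ is *regular* if it has a finite first moment and a density of bounded variation. Gaussian and uniform laws are regular.

The second kind stores several rounded Gaussians in the digits of one number. Fix integers $b\ge3$ and $0\le e\le b$, and set $\beta=2^{6b}$. Given i.i.d. standard Gaussians $\xi_j$, let $d_j=\lfloor2^b\xi_j\rfloor$ if $|\xi_j|\le2^b$, and $d_j=0$ otherwise. A *$(b,e)$-word* is the variable
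$$\sum_{j=1}^{2^e}d_j\beta^{-j}\in[-1/4,1/4].$$
The *packed law* $\kappa$ is obtained by drawing $(b,e)$ with probability proportional to $b^{-5}$ and returning $b^2+e$ plus a $(b,e)$-word. It is discrete and has a finite first moment.

### 2.3 Main results

**Theorem 1.** *For every latent law $\mu$ and every $L\ge1$,*
$$\sup_{X\in\mathcal G_H}S_\mu(X;\varepsilon,L)\ge c\Big(n+\frac{n^2}{L\log n}\Big).$$
*If $L\ge C\log n$ and $\mu\in\{\gamma,\kappa\}$, this supremum is at most $(n+n^2/L)(\log n)^C$.*

**Theorem 2.** *For every latent law $\mu$ and every $L\ge1$,*
$$\sup_{X\in\mathcal S_H}S_\mu(X;\varepsilon,L)\ge c\Big(\sqrt n+\frac{n}{L\log n}\Big).$$
*If $L\ge C\log n$, this supremum is at most $(\sqrt n+n/L)(\log n)^C$ for $\mu=\kappa$, and at most $n(\log n)^C$ for $\mu=\gamma$.*

**Theorem 3.** *Let $\mu$ be a regular law, and let $\varepsilon$ be small enough in terms of $\mu$ and $H$.*

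1. *For separable fields,*
$$\sup_{X\in\mathcal K_H}S_\kappa(X;\varepsilon)\le n(\log n)^C,\qquad \sup_{X\in\mathcal K_H}S_\mu(X;\varepsilon)\ge c\,\frac{n^{26/25}}{\log n}.$$
*No latent law, regular or not, makes the supremum smaller than $cn$.*

2. *There is a process $X^\star\in\mathcal G_H$, depending only on $H$, such that*
$$S_\kappa(X^\star;\varepsilon)\le\sqrt n\,(\log n)^C,\qquad S_\mu(X^\star;\varepsilon)\ge c\,\frac{n^{13/25}}{\log n}.$$

### 2.4 Discussion

| Class | Depth | Best latent law | Gaussian latent law |
|---|---|---|---|
| $\mathcal G_H$ | $C\log n$ | $n^2$ | $n^2$ |
| $\mathcal G_H$ | unrestricted | $n$ | $n$ |
| $\mathcal S_H$ | $C\log n$ | $n$ | $n$ |
| $\mathcal S_H$ | unrestricted | $\sqrt n$ | between $\sqrt n$ and $n$ |
| $\mathcal K_H$ | unrestricted | $n$ | at least $n^{26/25}$ |

Table 1: Worst-case size for accuracy $n^{-H}$, up to logarithmic factors.

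The advantage of $\kappa$ is that one linear operation on words acts on all their digits at once, and the gaps between digits absorb the carries. Theorem 3 shows that no ReLU network can imitate this cheaply from a regular source. Its lower bound is in fact stronger than stated: it allows a different network at each time, and counts only neurons and latent variables (Proposition 13).

The deep constructions use exact arithmetic and very large weights, so they describe expressive power and are not numerical algorithms. Two questions remain open. We do not know the exact exponent for $\mathcal S_H$ with Gaussian latent variables at large depth, and we do not expect $26/25$ to be sharp.

## 3 Proofs

Besides classical results (Dudley's bound, John's ellipsoid, Sauer's lemma), we use the following facts.

- **(F1)** A ReLU architecture of size $W\ge2$ and depth $L\ge1$ has VC dimension and pseudo-dimension at most $Cv(W,L)$, where $v(W,L):=\min(W^2,WL\log W)$ [3, 7].
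- **(F2)** In a class of $[-1,1]$-valued functions with pseudo-dimension $v\ge1$, a $\delta$-separated family in $\mathbf L^1$ of any probability measure has at most $(C/\delta)^{Cv}$ elements [8].
- **(F3)** If $M$ is Haar distributed on $SO(m)$, $m\ge3$, and $A$ is a fixed matrix, then $\mathbb P\big(|\sum_{a,i}M_{ai}A_{ai}|>x\|A\|_F/\sqrt m\big)\le2\mathrm e^{-cx^2}$ [11].
- **(F4)** A family of $q$ real polynomials of degree at most $k$ in $\nu$ variables has at most $(Cqk)^\nu$ sign patterns in $\{-,0,+\}^q$ [7, 16].
- **(F5)** Let $\Gamma$ be an $\bar s\times N$ matrix with i.i.d. $\mathcal N(0,1/\bar s)$ entries. On a fixed subspace of dimension at most $c\bar s$, the bounds $|x|/2\le|\Gamma x|\le2|x|$ hold with probability at least $1-2\mathrm e^{-c\bar s}$ [5].

### 3.1 Arithmetic with a ReLU network

The first lemma collects standard devices [4, 15].

**Lemma 4.** *The following operations are computed exactly by ReLU networks, when the real inputs lie in a known bounded range.*

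1. *A Boolean gate, or the product of a bit and a real number, in size $\mathcal O(1)$. The product of a real number and an integer given by $p$ bits, in size $\mathcal O(p)$ and depth $\mathcal O(1)$.*
2. *The selection of one of $q$ numbers from a binary address, in size $\mathcal O(q)$. The shift of a list of $q$ numbers by a binary offset, in size $\mathcal O(q\log q)$. Both have depth $\mathcal O(\log q)$.*
3. *The difference $\{x\}$ between $x$ and its nearest integer, for $|x|\le2^p$ and $\operatorname{dist}(x,\mathbb Z)\le1/4$, in size and depth $\mathcal O(p)$.*
4. *The reading of one row of a fixed table with $q$ rows of $w$ bits, in size $\mathcal O(qw/D+w)$ and depth $\mathcal O(D+\log q)$, for any integer $1\le D\le w$.*

*Proof.* For a bit $a$ and $|x|\le B$, we have $ax=\sigma(x+B(a-1))-\sigma(-x+B(a-1))$. This gives 1. For 2, process the address one bit at a time with two-way selections.

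The $j$-fold iterate of $\psi$ equals $2\operatorname{dist}(2^{j-1}y,\mathbb Z)$ on $[0,1]$. Since $\{x\}=\operatorname{dist}(x+1/4,\mathbb Z)-1/4$ in the stated range, this gives 3.

For 4, cut each row into strings of length $D$, store each string as a constant $x_0=\sum_ja_j8^{-j}$, and select the constants of the desired row. Then *unpack* them by $x_j=\{8x_{j-1}\}$ and $a_j=8x_{j-1}-x_j$. □

The same unpacking recovers the digits of $\sum_{j\le D}a_j\beta^{-j}$, for integers $|a_j|\le2^{5b}$, in size $\mathcal O(Db)$.

**Lemma 5.** *From $b^7$ latent variables of law $\kappa$, a network of size $b^{C}$ and depth $\mathcal O(1)$ outputs a number in $[-1,1]$ that equals a $(b,e)$-word outside an event of probability $\mathrm e^{-cb^2}$.*

*Proof.* The integer $b^2+e$ determines $(b,e)$. Each $|Z_i-b^2-e|$ is at most $1/4$ or at least $3/4$, so the indicator $a_i$ of the first case is a piecewise linear function of $Z_i$. Truncate $Z_i-b^2-e$ to $[-1,1]$, multiply it by the bit $\sigma(a_i-\sum_{j<i}a_j)$, and sum over $i$. Some $a_i$ equals one, except with probability at most $(1-cb^{-5})^{b^7}$. □

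By Dudley's bound and (1), the oscillation of $X$ over distances at most $4/T$ has $\mathbf L^2$ norm at most $CT^{-H}\sqrt{\log T}$. Fix a power of two $T\asymp n(\log n)^{1/(2H)}$ for which this is at most $\varepsilon/4$. The next lemma uses the median device of [10].

**Lemma 6.** *Let $d\in\{1,2\}$. Suppose that a network maps $Z$ and the bits of $k\in\{0,\dots,T-1\}^d$ to $Y_k$, with $\max_k|Y_k-X(k/T)|\le\varepsilon/4$ outside an event of probability $n^{-10}$. Then $X$ can be generated to accuracy $\varepsilon$, at the cost of multiplying the size by a constant and adding $\mathcal O(\log T)$ to size and depth.*

*Proof.* Take $d=1$. If $\operatorname{dist}(Tx,\mathbb Z)\ge1/8$, a binary search with steep ramps computes the bits of $\lfloor Tx\rfloor$, truncated to $[0,T-1]$. At least two of the points $t$, $t\pm1/(3T)$ satisfy this condition. Run the network at all three and take the median, which is a piecewise linear operation. The result lies between two values $Y_k$ with $|k/T-t|\le2/T$. For $d=2$, nest two such medians.

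Finally, truncate the output to $[-n,n]$. The moments of $\sup|X|$ are bounded uniformly under (1), so the exceptional event and the truncation contribute $o(\varepsilon)$ in $\mathbf L^2$. □

### 3.2 Upper bounds

In each case below, the grid values are linear forms in $n^{\mathcal O(1)}$ standard Gaussians, with coefficients of size $n^{\mathcal O(1)}$. Take $b=\lceil C\log n\rceil$. Round the coefficients to multiples of $2^{-b}$. Replace each Gaussian $\xi_j$ by $2^{-b}d_j$ if $\mu=\kappa$, and truncate it to $[-n,n]$ if $\mu=\gamma$. For $C$ large, this changes all values by less than $\varepsilon/16$, outside an event of probability $o(n^{-10})$. We therefore work with integer coefficients and conclude by Lemmas 5 and 6.

#### 3.2.1 General processes

Write $X(k/T)=\sum_{l<T}a_{kl}\xi_l$ with $|a_{kl}|\le1$. Read row $k$ from a table with $T$ rows of $\mathcal O(Tb)$ bits, multiply by the latent variables, and sum. The size is $\mathcal O(T^2b/D+Tb)$ and the depth is $\mathcal O(D+\log T)$. Taking $D\asymp\min(T,L)$ gives the upper bound of Theorem 1.

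#### 3.2.2 Stationary increments

The following lemma is based on Kronecker's substitution [6].

**Lemma 7.** *Let $T=ND\le2^b$, where $N,D$ are powers of two. Let $(a_l)$ be a fixed $T$-periodic integer sequence bounded by $4^b$. Given the bits of $k<T$ and the words*
$$z_i=\sum_{j=0}^{D-1}d_{i+Nj}\beta^{-j-1},\qquad0\le i<N,$$
*a network computes $\sum_{l<T}a_{l-k}d_l$ within $1/4$, with size $\mathcal O(N\log T+Db)$ and depth $\mathcal O(\log T+Db)$.*

*Proof.* Write $k=i_0+Nj_0$ with $0\le i_0<N$, and put $z_i=0$ for $i\notin[0,N)$. Define the constant weights
$$u_i=\sum_{|j'|<D}a_{i+Nj'}\beta^{j'},\qquad|i|<N.$$
One shift, one linear combination and one selection produce
$$x=\beta^{j_0}\sum_{|i|<N}u_iz_{i+i_0}=\sum_{i,j,j'}a_{i-i_0+Nj'}\,d_{i+Nj}\,\beta^{j'+j_0-j-1}.$$
The coefficient of each power of $\beta$ is a sum of at most $T$ products, hence an integer bounded by $2^{5b}$. The coefficient of $\beta^{-1}$ is the desired sum. Thus $\operatorname{dist}(x,\mathbb Z)\le1/4$, and $\beta\{x\}$ is within $1/4$ of that sum. Since $|x|\le\beta^{2D}$, Lemma 4 concludes. □

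We now reduce $X\in\mathcal S_H$ to a few cyclic convolutions. Its grid increments have a spectral representation $\int\mathrm e^{\mathbf ik\theta}\,\mathrm d\mathcal Z(\theta)$ on the circle, with variance at most one.

Cut the circle into $T$ arcs $I_j$ of length $2\pi/T$, centered at $\theta_j=2\pi j/T$. Assign the endpoints symmetrically under $\theta\mapsto-\theta$. On $I_j$, set
$$c_r(\theta)=\frac{(\mathbf iT(\theta-\theta_j))^r}{r!\,(\mathrm e^{\mathbf i\theta}-1)},$$
except that $c_0=0$ on $I_0$. The values at $\theta=0$ are defined by continuity. Then $|c_r|\le T\pi^r/r!$. Put
$$Y^r_k=\sum_j\mathrm e^{\mathbf ik\theta_j}\int_{I_j}c_r\,\mathrm d\mathcal Z .$$
Expanding the exponential in $X(k/T)=\int(\mathrm e^{\mathbf ik\theta}-1)/(\mathrm e^{\mathbf i\theta}-1)\,\mathrm d\mathcal Z$ gives
$$X(k/T)=\sum_{r\ge0}(k/T)^r\,Y^r_k-Y_0^0 .\tag{2}$$
The terms with $r\ge J:=\lceil C\log n\rceil$ have total $\mathbf L^2$ norm at most $n^{-20}$. They can be dropped, by Chebyshev's inequality and a union bound over $k$.

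The vector $(Y^r_k)_{r<J,\,k<T}$ is real Gaussian, and its covariance depends on $k,k'$ only through $k-k'$ modulo $T$. The symmetric square root of this covariance has the same property. Hence each $Y^r$ is a sum of $J$ cyclic convolutions of independent white noises.

Compute these by Lemma 7, and evaluate (2) by Horner's rule. The total size is $(T/D+D)(\log n)^C$ and the depth is $\mathcal O(D\log n)$. The choice $D\asymp\min(\sqrt T,L/\log n)$ proves the bound of Theorem 2 for $\kappa$. For $\gamma$, compute each convolution by shifting $T$ latent variables and taking one linear combination.

#### 3.2.3 Separable fields

For $X\in\mathcal K_H$, the grid values can be written
$$\sum_{i,j<T}A_{ki}A'_{lj}\xi_{ij},\tag{3}$$
where the matrices $A,A'$ have bounded entries. Let the word $z_i$ hold row $i$ of $\xi$. Read row $k$ of $A$ and row $l$ of $A'$, each in size $\mathcal O(Tb)$. After rounding, the number $\sum_iA_{ki}z_i$ has the $T$ digits $\sum_iA_{ki}d_{ij}$, which are bounded by $2^{5b}$. Unpack them, multiply by $A'_{lj}$, and sum. Each step has size $\mathcal O(Tb)$, which proves the upper bound in Theorem 3.1.

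### 3.3 Lower bounds for all latent laws

Let $h^{-1}$ be an integer and let the $y_k$ be centered Gaussians of unit variance, with any correlations. The hats $\psi(t/h-k)$ have disjoint interiors and slope $2/h$. Therefore $U(t)=\sum_ky_k\psi(t/h-k)$ satisfies
$$\|U(t)-U(t')\|_{\mathbf L^2}\le2\min(1,|t-t'|/h).\tag{4}$$

**Lemma 8.** *Suppose that $q$ values $X(t_k)$, or $q$ increments $X(t_k+h)-X(t_k)$, are i.i.d. with standard deviation at least $C\varepsilon$. Then every generator of $X$ to accuracy $\varepsilon$, with size $W$ and depth $L$, satisfies $v(W,L)\ge cq$.*

*Proof.* For $C$ large, the generator gives each of these variables the wrong sign with probability at most $1/20$. With probability at least $1/2$, it makes at most $q/10$ errors. The true signs are uniform, so Hoeffding's inequality shows that $G(\cdot,z)$ realizes at least $\mathrm e^{cq}/2$ sign patterns as $z$ varies. Absorb $z$ into the biases, then apply Sauer's lemma and (F1). □

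*Theorem 2.* Let $h=1/(2q)$, let $\mathcal B$ be a Brownian motion, and set $Y(t)=\frac12h^{H-1/2}\int\psi((t-x)/h)\,\mathrm d\mathcal B(x)$. Then $Y-Y(0)\in\mathcal S_H$, and the $Y(kh)$ are i.i.d. with variance $h^{2H}/12$. Apply Lemma 8 to the increments over $[2kh,(2k+1)h]$, with $q\asymp n$.

*Theorem 3.1, last assertion.* For an $m\times m$ standard Gaussian matrix $\xi$ and $M\in SO(m)$, define
$$\mathbf Y=\begin{pmatrix}\xi&\xi M^\top\\M\xi&M\xi M^\top\end{pmatrix},\qquad X(t_1,t_2)=\frac{h^H}4\sum_{0\le k,l<2m}\mathbf Y_{kl}\,\psi\Big(\frac{t_1}h-k\Big)\psi\Big(\frac{t_2}h-l\Big),\tag{5}$$
where $h=1/(2m)$. The covariance of $X$ is separable, and (4) gives $X\in\mathcal K_H$. Lemma 8 applies to the $m^2$ entries of $\xi$, with $m\asymp n$.

*Theorem 1.* For $M\in SO(q)$, let $y=(\xi,M\xi)$ with $\xi\sim\gamma^{\otimes q}$. Set $h=1/(2q)$ and
$$X^M(t)=\tfrac14h^H\sum_{k<2q}y_k\psi(t/h-k),$$
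which belongs to $\mathcal G_H$. By (F3), a Frobenius ball of radius $\sqrt q$ centered in $SO(q)$ has Haar measure at most $2\mathrm e^{-cq^2}$. Hence there are $\mathrm e^{cq^2}/2$ matrices at mutual distances at least $\sqrt q$.

Suppose that each $X^M$ has a generator $G^M$ of size at most $W$ and depth at most $L$. We may feed them all with the same $Z\sim\mu^{\otimes W}$. Let $u^M_k(z)$ be $4h^{-H}G^M((k+\frac12)h,z)$, truncated to $[-B,B]$. For a large constant $B$ and a suitable $q\asymp n$, we have $\|u^M_k-y_k\|_{\mathbf L^2}\le1/8$.

Take two matrices $M,M'$ of the family, glue their couplings along $Z$, and write $\|x\|^2=q^{-1}\mathbb E|x|^2$. Then
$$1\le\|(M-M')\xi\|\le\|M\xi-M'\xi'\|+\|\xi'-\xi\|\le\sqrt2\,\|y-y'\|\le\tfrac12+\sqrt2\,\|u^M-u^{M'}\|.$$
The bounded functions $(k,z)\mapsto u^M_k(z)$ are thus $c$-separated in $\mathbf L^1$, with $k$ uniform. There are at most $W^{CW}$ architectures. By (F1) and (F2), $q^2\le Cv(W,L)$, which is the announced bound. □

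### 3.4 Lower bound for regular latent laws

At a fixed time, a network divides the latent space into convex cells, and a typical cell is very thin in only a few directions. A small shift of $Z$ affects the correlation between two times only through pairs of cells that share a thin direction. Such pairs form a graph of low algebraic complexity, which becomes sparse after conditioning on a few cells. A random orthogonal matrix cannot correlate with such a graph. Applying this to rows and then to columns, we show that the network would describe $M\xi M^\top$ with too few bits.

In this subsection, $\mu$ is regular with density $\varphi$, the integer $m$ is large in terms of $\mu$, and
$$W=\lfloor m^{26/25}/\log m\rfloor,\qquad N\le W,\qquad\Lambda=\frac{m^2}{10W},\qquad R=m^{13},\qquad\rho=m^{-13}.$$
Let $\lambda=\mu^{\otimes N}$, with density $\Phi$, and set $\Phi_-(z)=\prod_i\inf_{|x-z_i|<2\rho}\varphi(x)$. Each factor has integral at least $1-4\rho\operatorname{Var}(\varphi)$, where $\operatorname{Var}$ is the total variation. Together with Markov's inequality, this gives
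$$\Phi(z+v)\ge\Phi_-(z)\ \text{ for }|v|\le\rho,\qquad\int\Phi_-\ge1-m^{-11},\qquad\lambda(|z|>R)\le m^{-11}.\tag{6}$$

#### 3.4.1 Partitions of the latent space

Consider a countable measurable partition of $\mathbb R^N$ in which each cell $A$ carries a positive semidefinite matrix $Q_A$. For $0<r\le\rho$, define the *core*
$$A^\circ=\{z:\ |z|\le R,\ \text{ and }z+v\in A\text{ whenever }v^\top(I+Q_A)v\le r^2\}.$$
We speak of an *$(r,s,V,\eta)$-partition* if
$$\operatorname{rank}Q_A\le s\ \text{ and }\ \log\det(I+Q_A)\le V\ \text{ for all }A,\qquad\lambda\Big(\bigcup_AA^\circ\Big)\ge1-\eta.$$
This property is preserved if $r$ decreases or if $s,V,\eta$ increase.

A cell with a nonempty core contains an ellipsoid, inside the ball of radius $R+1$, whose volume is at least $r^N\mathrm e^{-V/2}$ times that of the unit ball. Hence
$$\log\operatorname{Card}\{A:A^\circ\ne\emptyset\}\le N\log\frac{R+1}r+\frac V2.\tag{7}$$

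**Lemma 9.** *Let $y:\mathbb R^N\to\mathbb R$ be computed by a ReLU network with at most $3W$ hidden neurons. Let $u$ be a monotone function of $y$ with at most $m$ values. Then $u$ is constant on the cells of an $(\mathrm e^{-\Lambda},s_0,V_0,m^{-10})$-partition, where $V_0=CW\log m$ and $s_0=\lceil V_0/\Lambda\rceil$.*

*Proof.* Fixing the activation pattern and the value of $u$ defines at most $m2^{3W}$ convex sets. Split each along the ball of radius $R$. Give the matrix $0$ to the outer pieces, and to the inner pieces of volume less than $\mathrm e^{-W\log m}$. Since $\Phi\le(\sup\varphi)^N$, these pieces have total mass at most $2m^{-11}$.

Let $A$ be a remaining cell. John's theorem gives a point $a$ and a centered ellipsoid $E$ such that $a+E\subset A\subset a+2NE$. Put $\vartheta=m^{-27}$ and $A_*=(1-\vartheta)A+\vartheta a$. By convexity, $A_*+\vartheta E\subset A$. The homothety moves points by at most $2\vartheta R\le\rho$, so
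$$\lambda(A_*)\ge(1-\vartheta)^N\int_A\Phi_-.$$
By (6), the sets $A_*$ have total mass at least $1-m^{-10}$.

Write $\vartheta E=\{v:v^\top Pv\le1\}$. Then $P\succeq I$, and the bound $\operatorname{vol}(\vartheta E)\ge(\vartheta/2N)^N\operatorname{vol}(A)$ gives $\log\det P\le V_0$. With $r=\mathrm e^{-\Lambda}$, let $Q_A$ be the spectral part of $r^2P$ with eigenvalues larger than one. Its rank is at most $V_0/(2\Lambda)$, and $\det(I+Q_A)\le\det P$. Finally, $I+Q_A\succeq r^2P$ implies $A_*\subset A^\circ$. □

#### 3.4.2 Cells that share no thin direction

For $P$ positive definite and $Q,Q'$ positive semidefinite, set
$$\iota(P;Q,Q')=\log\frac{\det(P+Q)\det(P+Q')}{\det P\,\det(P+Q+Q')}.$$
This quantity is invariant under a common congruence of the three matrices.

**Lemma 10.** *Let $F,F'$ be $N\times s$ matrices and $\iota=\iota(I;FF^\top,F'F'^\top)$. Consider the inequality*
$$|F\alpha-F'\alpha'|^2+|\alpha|^2+|\alpha'|^2\ge\delta|F\alpha|^2\qquad\text{for all }\alpha,\alpha'\in\mathbb R^s.\tag{8}$$

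1. *One has $\iota\ge0$, and (8) holds with $\delta=\mathrm e^{-\iota}/2$.*
2. *If (8) holds with $\delta\in(0,1]$, then every $x\in\mathbb R^N$ can be written $x=v'-v$ with*
$$v^\top(I+FF^\top)v+v'^\top(I+F'F'^\top)v'\le6|x|^2/\delta.$$

*Proof.* 1. The left side of (8) is a positive definite form with determinant $\det(I+FF^\top+F'F'^\top)$. Its diagonal blocks are $I+F^\top F$ and $I+F'^\top F'$. After normalizing these blocks to the identity, its eigenvalues are $1\pm\varrho_k$ with $0\le\varrho_k<1$, and $\prod_k(1-\varrho_k^2)=\mathrm e^{-\iota}$. Thus $\iota\ge0$ and $1-\varrho_k\ge\mathrm e^{-\iota}/2$, which gives (8).

2. Put $\Sigma=(I+FF^\top)^{-1}$ and $\Sigma'=(I+F'F'^\top)^{-1}$. For any $w\in\mathbb R^N$,
$$q:=w^\top(\Sigma+\Sigma')w=\min_{\alpha,\alpha'}\big(|w-F\alpha|^2+|\alpha|^2+|w-F'\alpha'|^2+|\alpha'|^2\big).$$
At the minimizer, (8) gives $|F\alpha|^2\le2q/\delta$, whence $|w|^2\le2q+4q/\delta\le6q/\delta$. Therefore $\Sigma+\Sigma'\succeq(\delta/6)I$. Now take $w=(\Sigma+\Sigma')^{-1}x$, $v=-\Sigma w$ and $v'=\Sigma'w$. The quantity to be bounded equals $x^\top(\Sigma+\Sigma')^{-1}x$. □

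#### 3.4.3 Choice of the matrix $M$

Take $s\times s$ matrices $F_1,\dots,F_m,F'_1,\dots,F'_m$ and a real number $\delta$. Set $E_{ai}=0$ if the form
$$|F_i\alpha-F'_a\alpha'|^2+|\alpha|^2+|\alpha'|^2-\delta|F_i\alpha|^2\tag{9}$$
is positive definite, and $E_{ai}=1$ otherwise. Let $\mathcal E(s)$ be the set of all $m\times m$ matrices $E$ obtained in this way.

**Lemma 11.** *There is $M\in SO(m)$ such that, for all $s\le m^2$, $E\in\mathcal E(s)$ and $x,y\in[-1,1]^m$,*
$$\Big|\sum_{a,i}M_{ai}E_{ai}\,y_ax_i\Big|\le Cs\Big(\log m\sum_{a,i}E_{ai}\Big)^{1/2}.$$

*Proof.* The matrix $E$ is determined by the signs of the leading principal minors of the forms (9). These are $2sm^2$ polynomials of degree at most $6s$ in $2ms^2+1$ variables. By (F4), $\log\operatorname{Card}\mathcal E(s)\le Cms^2\log m$.

By convexity, we may assume $x,y\in\{-1,1\}^m$. For fixed $E,x,y$ and a Haar matrix $M$, (F3) shows that the inequality with constant $C_1$ fails with probability at most $2\exp(-cC_1^2ms^2\log m)$. A union bound concludes for $C_1$ large. □

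We fix this matrix $M=M_m$. It does not depend on $\mu$.

#### 3.4.4 Merging $m$ partitions into one

For maps $f,g:\mathbb R^N\to\mathbb R^m$, write $\langle f,g\rangle=m^{-1}\int f\cdot g\,\mathrm d\lambda$, and let $\|\cdot\|$ be the associated norm.

**Proposition 12.** *Let $\log m\le s\le m$, $1\le K\le m$ and $m^{-10}\le\eta\le m^{-8}$. Given $(r,s,V,\eta)$-partitions $\mathcal P_1,\dots,\mathcal P_m$, there is a random partition $\mathcal P$ with the following two properties.*

1. *It is always an $(r\mathrm e^{-\Lambda}m^{-20},Ks,KV,(K+1)\eta)$-partition.*
2. *Let $f,g:\mathbb R^N\to[-1,1]^m$. Suppose that each $f_i$ is constant on the cells of $\mathcal P_i$, and that each $g_a$ is constant on the cells of some $(r,s,V_0,\eta)$-partition $\mathcal P'_a$. Then there is $\tilde g:\mathbb R^N\to[-1,1]^m$, constant on the cells of $\mathcal P$, such that*
$$\mathbb E\|g-\tilde g\|^2\le C\Big(\|g-Mf\|+s\sqrt{\frac{V_0\log m}{K\Lambda}}+\frac1m\Big).\tag{10}$$

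*The expectation is over $\mathcal P$, which does not depend on $f,g$, and $C$ is absolute.*

*Proof.* **Step 1: pinning.** Draw $k$ uniformly in $\{0,\dots,K-1\}$ and $i_1,i_2,\dots$ uniformly in $\{1,\dots,m\}$, all independently. Let $\Omega$ range over the cells of the common refinement of $\mathcal P_{i_1},\dots,\mathcal P_{i_k}$. Let $P_\Omega$ be $I$ plus the sum of the matrices of the $k$ cells containing $\Omega$. Let $\Omega^\circ$ be the intersection of their cores with the ball of radius $R$. The sets $\Omega^\circ$ have total mass at least $1-K\eta$, and
$$z\in\Omega^\circ,\quad v^\top P_\Omega v\le r^2\quad\Longrightarrow\quad z+v\in\Omega,\quad|v|\le\rho.\tag{11}$$

Fix $z$ and $a$. Let $Q_i$ and $Q'$ be the matrices of the cells of $\mathcal P_i$ and $\mathcal P'_a$ containing $z$. Put $P_l=I+Q_{i_1}+\dots+Q_{i_l}$ and $\ell_l=\log\det(P_l+Q')-\log\det P_l$. Then $\iota(P_l;Q_{i_{l+1}},Q')=\ell_l-\ell_{l+1}$, with $\ell_0\le V_0$ and $\ell_K\ge0$. Telescoping and Markov's inequality give, for an independent uniform index $i$,
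$$\mathbb P\big(\iota(P_k;Q_i,Q')\ge\Lambda\big)\le\frac{V_0}{K\Lambda}.\tag{12}$$

**Step 2: linked triples.** Draw $\Gamma$ as in (F5), with $\bar s=\lceil Cs\rceil$, and put $\delta=\mathrm e^{-\Lambda}/32$. For a triple $\omega=(\Omega,A,A')$ with $A\in\mathcal P_i$ and $A'\in\mathcal P'_a$, take $N\times s$ matrices such that
$$FF^\top=P_\Omega^{-1/2}Q_AP_\Omega^{-1/2},\qquad F'F'^\top=P_\Omega^{-1/2}Q_{A'}P_\Omega^{-1/2}.$$
Choose $F$ as a function of $(\Omega,i,A)$ only, and $F'$ as a function of $(\Omega,a,A')$ only.

Call $\omega$ *linked* if the form (9), built from $\Gamma F$ and $\Gamma F'$, is not positive definite. Call it *distorted* if the bounds of (F5) fail on the span of the columns of $F$ and $F'$. Each triple is distorted with probability at most $m^{-10}$. For an undistorted triple, comparing (8) with (9) shows two things:

- if it is not linked, then (8) holds with $\delta/16$;
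- if it is linked, then Lemma 10.1 gives $\mathrm e^{-\iota}/2\le16\delta$, that is, $\iota(P_\Omega;Q_A,Q_{A'})\ge\Lambda$.

**Step 3: a shift nearly preserves the mass of unlinked triples.** Fix $x\in\mathbb R^N$ with $|x|\le\tau:=r\sqrt\delta/10$, and set $x_\Omega=P_\Omega^{-1/2}x$. For each pair $(a,i)$, define two probability measures on triples:
$$\pi(\omega)=\lambda(\Omega\cap A\cap A'),\qquad\pi'(\omega)=\lambda\big(\Omega\cap A\cap(A'-x_\Omega)\big).$$
Let $\omega$ be neither linked nor distorted. Lemma 10.2 gives $x_\Omega=v'-v$, where $v^\top(P_\Omega+Q_A)v$ and $v'^\top(P_\Omega+Q_{A'})v'$ are at most $96\tau^2/\delta\le r^2$.

Translation by $v$ maps $\Omega^\circ\cap A^\circ\cap A'^\circ$ into $\Omega\cap A\cap(A'-x_\Omega)$. Translation by $-v$ maps $\Omega^\circ\cap A^\circ\cap(A'^\circ-x_\Omega)$ into $\Omega\cap A\cap A'$. By (6),
$$\pi'(\omega)\ge\int_{\Omega^\circ\cap A^\circ\cap A'^\circ}\Phi_-,\qquad\pi(\omega)\ge\int_{\Omega^\circ\cap A^\circ\cap(A'^\circ-x_\Omega)}\Phi_-.\tag{13}$$

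For every triple, the first integral is at most $\pi(\omega)$ and the second is at most $\pi'(\omega)$. Summed over all triples, each is at least $1-(K+3)\eta$. This is immediate for the first. For the second, let $\mathcal U$ be the complement of the union of the cores $A'^\circ$, and note that (6) and (11) give
$$\sum_\Omega\int_{\Omega^\circ\cap(\mathcal U-x_\Omega)}\Phi_-\le\sum_\Omega\lambda(\Omega\cap\mathcal U)\le\eta.$$
It follows from (13) that
$$\sum_{\omega\text{ not linked}}|\pi(\omega)-\pi'(\omega)|\le\eta_{ai}:=2(K+3)\eta+(\pi+\pi')(\text{distorted}).\tag{14}$$
Put $p_{ai}=\pi(\text{linked})$, so that $\pi'(\text{linked})\le p_{ai}+\eta_{ai}$. Averaging over $k$, the pinned indices and $\Gamma$, and using (12), we obtain
$$\mathbb E\,\eta_{ai}\le Cm^{-7},\qquad\frac1{m^2}\sum_{a,i}\mathbb E(p_{ai}+\eta_{ai})\le p:=\frac{V_0}{K\Lambda}+m^{-6}.\tag{15}$$
We may assume $p\le1$, since (10) is otherwise trivial.

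**Step 4: $g$ is stable under the shift.** Let $g^x(z)=g(z+x_\Omega)$ for $z\in\Omega$. Let $E_{ai}(z)$ indicate that the triple of cells containing $z$ is linked. Define $E'_{ai}(z)$ in the same way, but with the cell of $\mathcal P'_a$ containing $z+x_\Omega$. By (14),
$$\Big|\int f_i(g_a-g^x_a)\,\mathrm d\lambda-\int f_i\big(g_aE_{ai}-g^x_aE'_{ai}\big)\,\mathrm d\lambda\Big|\le\eta_{ai}.$$
For each $z$, both $E(z)$ and $E'(z)$ belong to $\mathcal E(\bar s)$, as one sees by padding $\Gamma F$ and $\Gamma F'$ with zero columns. Multiply by $M_{ai}/m$, sum over $a,i$, and apply Lemma 11 pointwise in $z$. Since $\sum|M_{ai}|\le m^{3/2}$, Jensen's inequality and (15) yield
$$\mathbb E|\langle g-g^x,Mf\rangle|\le Cs\sqrt{p\log m}+Cm^{-6}.$$
Moreover, $\sum_\omega|\pi(\omega)-\pi'(\omega)|\le2(p_{ai}+\eta_{ai})$, so $\mathbb E\|g^x\|^2\le\|g\|^2+2p$. Use the identity $\|g-g^x\|^2=2\langle g-g^x,g\rangle+\|g^x\|^2-\|g\|^2$ and the bound $\|g-g^x\|\le2$. We get
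$$\mathbb E\|g-g^x\|^2\le4\|g-Mf\|+Cs\sqrt{p\log m}.\tag{16}$$

**Step 5: the new partition.** Let $\bar g$ be the average of $g^x$ over $x$ uniform in $[-w,w]^N$, where $w=\tau/\sqrt N$. By Jensen's inequality, $\bar g$ also satisfies (16).

In each $\Omega$, use the coordinates $P_\Omega^{1/2}z$, and cut $\Omega$ along a grid of cubes of side $w'=w/(Nm)$. Two translates of $[-w,w]^N$ centered in the same cube carry uniform laws within total variation distance $Nw'/(2w)$. Hence each $\bar g_a$ varies by at most $1/m$ on a piece. Let $\tilde g$ be the value of $\bar g$ at one point of each piece. This proves (10).

Give each piece of $\Omega$ the matrix $P_\Omega-I$. Its rank is at most $Ks$, and $\log\det P_\Omega\le KV$ because $\iota\ge0$. Put $r'=w'\eta/(2N)$, so that $r'\ge r\mathrm e^{-\Lambda}m^{-20}$. By averaging over the origin of the grid, we can choose it so that the points of $\Omega$ within $r'$ of a wall have mass at most $\eta\lambda(\Omega)$. By (11), all other points of $\Omega^\circ$ lie in the core of their piece. This proves the first property. □

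#### 3.4.5 End of the proof of Theorem 3

Let $\xi$ be an $m\times m$ standard Gaussian matrix, and set $Y^0=\xi$, $Y^1=\xi M^\top$ and $Y^2=M\xi M^\top$.

**Proposition 13.** *There is an absolute constant $\zeta>0$ such that the following is impossible for regular $\mu$ and large $m$: each of $3m^2$ functions $y^l_{ij}:\mathbb R^N\to\mathbb R$ is computed by a ReLU network with at most $3W$ hidden neurons, and some coupling of $Z\sim\lambda$ with $\xi$ satisfies $\|y^l_{ij}(Z)-Y^l_{ij}\|_{\mathbf L^2}\le\zeta$ for all $l,i,j$.*

*Proof.* Take $\zeta=\mathrm e^{-B^2/4}$, where $B$ is a large absolute constant. Truncate $y^l_{ij}/B$ to $[-1,1]$ and round it towards zero to a multiple of $\zeta$. The resulting function $u^l_{ij}$ is within $3\zeta$ of $Y^l_{ij}/B$ in $\mathbf L^2$, and Lemma 9 applies to it. Note that $s_0\asymp V_0/\Lambda\asymp m^{2/25}/\log m$. Set
$$K_1=\lceil\zeta^{-2}s_0^3\log m\rceil,\qquad s_1=K_1s_0,\qquad K_2=\lceil\zeta^{-2}s_1^2s_0\log m\rceil.$$
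Then $K_1=o(m^{6/25})$, $s_1=o(m^{8/25})$ and $K_2=o(m^{18/25})$. Since $V_0\asymp m^{26/25}$, we have
$$K_1K_2V_0=o(m^2).\tag{17}$$

*Rows.* Fix $i$, and apply Proposition 12 with $K=K_1$, $f=(u^0_{ij})_j$ and $g=(u^1_{ij})_j$. Here $\|g-Mf\|\le6\zeta$. For a suitable realization, we obtain an $(\mathrm e^{-2\Lambda}m^{-20},s_1,K_1V_0,m^{-8})$-partition $\mathcal P_i$, and functions $\tilde u^1_{ij}$ constant on its cells, such that $\|\tilde u^1_{i\cdot}-u^1_{i\cdot}\|^2\le C\zeta$.

*Columns.* Apply Proposition 12 to $\mathcal P_1,\dots,\mathcal P_m$, with $K=K_2$. For each column $j$, take $f=(\tilde u^1_{ij})_i$ and $g=(u^2_{ij})_i$. The average of $\|g-Mf\|$ over $j$ is at most $C\sqrt\zeta$.

The random partition $\mathcal P$ is the same for all columns. Averaging (10) over $j$, we find one realization of $\mathcal P$, and a matrix $\tilde u^2$ constant on its cells, such that
$$\mathbb E\|B\tilde u^2(Z)-Y^2\|_F^2\le CB^2\sqrt\zeta\,m^2\le m^2/100.$$
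The last inequality holds for $B$ large enough.

*Counting.* With probability at least $1/2$, the vector $Z$ lies in a core of $\mathcal P$ and $\|B\tilde u^2(Z)-Y^2\|_F\le m/5$. The matrix $Y^2$ is standard Gaussian in dimension $m^2$, so any ball of radius $m/5$ has probability at most $(\mathrm e/25)^{m^2/2}\le\mathrm e^{-m^2}$. Hence $\mathcal P$ has at least $\mathrm e^{m^2}/2$ nonempty cores.

On the other hand, $\mathcal P$ has radius parameter $\mathrm e^{-3\Lambda}m^{-40}$ and determinant parameter $K_1K_2V_0$. By (7) and (17), the logarithm of its number of nonempty cores is at most
$$3W\Lambda+\mathcal O(W\log m)+o(m^2)=(3/10+o(1))\,m^2.$$
This is a contradiction. □

*Theorem 3.1.* Take the field (5) with $M=M_m$, where $m\asymp n$ is the largest integer such that $4\varepsilon(2m)^H\le\zeta$. Evaluate a generator at the peaks of the hats and rescale. If its size were at most $W$, this would contradict Proposition 13. Hence its size is at least $cn^{26/25}/\log n$.

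*Theorem 3.2.* Let $j_0$ be a large absolute constant. For $j\ge j_0$, take $m=2^j$ and $h_j=1/(4m^2)$. List the entries of the matrix $\mathbf Y$ in (5), built from $M_m$, row by row as $(y_{j,k})_{k<4m^2}$, independently for different $j$. Define the Lévy-type series
$$X^\star(t)=c\sum_{j\ge j_0}h_j^H\sum_ky_{j,k}\,\psi(t/h_j-k).$$
It converges uniformly almost surely. By (4) and the bound $\sum_jh_j^H\min(1,x/h_j)\le Cx^H$, it belongs to $\mathcal G_H$ for $c$ small.

At a grid point $k/T$, only $\mathcal O(\log T)$ terms are nonzero, all with $m\le\sqrt T$. Their indices and hat values are computed from the bits of $k$ in polylogarithmic size. Each coefficient has the form (3) with $m$ in place of $T$. Subsection 3.2.3 therefore gives $S_\kappa(X^\star;\varepsilon)\le\sqrt n(\log n)^C$.

Conversely,
$$c\,h_j^Hy_{j,k}=X^\star\big((k+\tfrac12)h_j\big)-\tfrac12X^\star(kh_j)-\tfrac12X^\star\big((k+1)h_j\big),$$
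because coarser hats are affine on $[kh_j,(k+1)h_j]$ and finer hats vanish at these three points. Choose the largest $j$ such that $2\varepsilon\le\zeta ch_j^H$, so that $m\asymp\sqrt n$. Three copies of a generator of size at most $W$ would approximate each $y_{j,k}$ within $\zeta$, contradicting Proposition 13. Hence $S_\mu(X^\star;\varepsilon)\ge cn^{13/25}/\log n$. □
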